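# The Price of Offline Design for Reward Modeling in RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference data for RLHF are usually collected offline: all pairs of completions are chosen before any label is seen. Scheid et al. (2024) showed that G-optimal design is nearly minimax optimal for this task when the reward is linear and its parameter lies in the unit ball. We ask how far their guarantee extends to parameters of norm $S$. G-optimal design can then need $e^{\Omega(S)}$ labels. In every fixed even dimension $d\ge4$, and for $d=3$, we show that the best offline simple regret with $T$ labels is $ST^{-2/d}$ for $T\le S^{d/2}$ and $S^{d/4}/\sqrt T$ beyond, up to factors $T^{o(1)}$. No reward gap is assumed. Constant regret therefore costs about $S^{d/2}$ offline labels, whereas about $S^{d/2-1}$ online labels suffice. The hard instances come from number fields. The matching design rests on a slicing theorem for fractal measures.

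## 1 Introduction

Aligning a language model starts with a reward model, trained on human comparisons between completions of the same prompt. Labels are expensive, so the choice of pairs matters. Scheid et al. (2024) cast this choice as simple regret minimization in a linear contextual dueling bandit. Their offline algorithm, ODPO, has regret $\tilde O(d/\sqrt T)$, and their matching lower bound leaves online selection essentially nothing to gain.

They assume $\|\theta^\star\|\le1$, so no completion beats another with probability above $0.89$. With a larger norm $S$, many comparisons have an almost certain outcome and teach us little. The informative pairs are near-ties, and an offline design must find them without knowing $\theta^\star$.

For constant regret, discretizing the pairs gives a design with about $S^{d-1}$ labels. A classical example from active learning forces about $S^{d/2-1}$. We show that neither exponent is correct:

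- In every dimension, offline algorithms need $S^{d/2-o(1)}$ labels, even with two completions per prompt (Theorem 4).
- An offline design attains this exponent on every pool when $d$ is even or $d=3$. The dependence on the target regret also matches (Theorems 1 and 2).
- Online algorithms save a factor $S^{1-o(1)}$ in every dimension (Theorem 3).

For odd $d\ge5$, our upper exponent is $(d+1)/2$, so a gap of $1/2$ remains. The dimension is fixed throughout, and our constants are not explicit.

## 2 Setting

### 2.1 Preferences as a Dueling Bandit

A pool consists of $N$ prompts. The completions of prompt $n$ form a finite set $\mathcal A_n$ in the unit ball of $\mathbb R^d$, with $d\ge3$. The available pairs are $\mathcal B=\bigcup_n(\mathcal A_n-\mathcal A_n)$. Labeling $b\in\mathcal B$ returns an independent Bernoulli variable with mean $\sigma(\langle\theta^\star,b\rangle)$, where $\sigma(t)=1/(1+e^{-t})$. Pairs may be repeated. We assume $\|\theta^\star\|\le S$ for a known $S\ge1$.

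The learner outputs $\hat a_n\in\mathcal A_n$ for each prompt. Its simple regret is
$$\mathcal R=\max_n\max_{a\in\mathcal A_n}\langle\theta^\star,a-\hat a_n\rangle .$$

### 2.2 Label Complexity

Let $0<\epsilon\le S/2$. Define $T_{\rm off}(S,\epsilon)$ as the least $T$ such that every pool admits an offline, possibly randomized, algorithm that uses $T$ labels and has $\mathbb P(\mathcal R<\epsilon)\ge3/4$ for all $\theta^\star$. Define $T_{\rm on}$ likewise for algorithms that see each label before choosing the next pair. We write
$$Q=\frac{S}{\max(1,\epsilon)},\qquad \bar\epsilon=\min(1,\epsilon),\qquad s_3=\tfrac32,\qquad s_d=\lceil d/2\rceil\quad(d\ge4).$$
Constants $c,C$ depend only on $d$ and on fixed exponents such as $\eta$.

*G-optimal design at large scale.* Take the prompts $\{\pm e_l\}$ for $l\le d$, together with $\{e_1,e_2\}$. Every G-optimal design is supported on the pairs $\pm2e_l$. For $S\ge4$, the parameters $\frac S2(e_1+e_2)\pm e_1$ disagree on the last prompt, with gap $1$. Each label of the design separates them by at most $e^{2-S}$ in total variation. Regret below $1$ thus needs $e^{S-2}/2$ labels from this design, whatever the estimator.

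## 3 Offline and Online Algorithms

### 3.1 A Design That Covers Ties

Suppose the pair $b$ is tied under a parameter $u$, and moving the parameter in direction $v$ breaks the tie. To detect this move, the design needs a pair that is nearly tied under $u$ and also responds to $v$.

**Theorem 1.** *For every $\eta>0$ there are $c_0\in(0,1]$ and $C$ as follows. Let $\mathcal B$ be a finite subset of the ball of radius $2$, let $0<\delta\le1$, and let $\Lambda\ge1/\delta$. There is $D\subseteq\mathcal B$ with*
$$|D|\le C\Lambda^\eta\delta^{-s_d}$$
*such that, whenever $b\in\mathcal B$, $\|u\|\le1$, $\|v\|\le\Lambda$, $\langle u,b\rangle=0$ and $\langle v,b\rangle=1$, some $b'\in D$ satisfies*
$$|\langle u,b'\rangle|\le\delta\qquad\text{and}\qquad|\langle v,b'\rangle|\ge c_0. \tag{1}$$

The first inequality in (1) is an incidence condition. The second is the main difficulty. Since $v$ may be very long, the near-ties could be plentiful and yet all lie close to the smaller subspace $u^\perp\cap v^\perp$. We exclude this by showing that, after a suitable rescaling, hyperplane slices of the pool span their hyperplanes.

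**Algorithm 1.**

1. Take $D$ from Theorem 1 with $\delta=c_0/(dQ)$ and $\Lambda=\max(2S/\epsilon,1/\delta)$.
2. Put $\zeta=c_0\bar\epsilon/(30d)$. Label each $b\in D$ exactly $\lceil\log(8|D|)/(2\zeta^2)\rceil$ times, and let $\hat p_b$ be the mean label.
3. Form the convex set $\mathcal C=\{\theta:\|\theta\|\le S,\ |\sigma(\langle\theta,b\rangle)-\hat p_b|\le\zeta\text{ for all }b\in D\}$.
4. Act greedily for the centroid $\hat\theta$ of $\mathcal C$, or arbitrarily if $\mathcal C$ is empty.

**Theorem 2.** *For every $\eta>0$,*
$$T_{\rm off}(S,\epsilon)\le C\,(S/\epsilon)^\eta\,Q^{s_d}/\bar\epsilon^{\,2}.$$

### 3.2 Online Feedback

Scheid et al. suggest combining preference feedback with a multidimensional binary search. Such a search provably helps at large scale.

**Theorem 3.** *For $\epsilon\ge1$, we have $T_{\rm on}(S,\epsilon)\le CQ^{d/2-1}\log^2(2S)$, using $O(\log 2S)$ batches.*

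## 4 Lower Bound

We build a pool in which each prompt can be the only near-tie. For $d=3$, the following lemma is the construction of Pohoata (2026). The extension only replaces a square by a sum of squares.

**Lemma 1.** *For all $\eta,\delta>0$, there are $N\ge\max(1,c\delta^{-d/2+\eta})$ pairs of unit vectors $(u_i,b_i)$ with $\langle u_i,b_i\rangle=0$ and $|\langle u_i,b_j\rangle|\ge\delta$ for $i\ne j$, provided $\eta<1$.*

**Theorem 4.** *For every $d\ge3$ and $\eta>0$,*
$$T_{\rm off}(S,\epsilon)\ge c\,Q^{d/2-\eta}/\bar\epsilon^{\,2}.$$
*This holds already for pools with two completions per prompt.*

For $d$ even or $d=3$, Theorems 2 and 4 give $T_{\rm off}=(Q^{d/2}/\bar\epsilon^2)^{1+o(1)}$. Solving for $\epsilon$ gives the rates in the abstract. All proofs are in Appendix A.

## 5 Related Work

Write $\kappa=1/\sigma'(2S)$, which is of order $e^{2S}$. For the regret studied here, Das et al. (2024) obtain $\tilde O(d\sqrt{\kappa/T})$ online and conjecture that $\sqrt\kappa$ is necessary. Theorem 2 rules this out in fixed dimension, even offline. Adaptive methods reduce the role of $\kappa$ in logistic and preference bandits (Faury et al., 2020; Jun et al., 2021; Chen et al., 2025). Jun et al. also prove an exponential lower bound when $d$ grows with $S$. Maiti et al. (2026) compare adaptive and fixed designs under linear feedback. The exponent $d/2-1$ appears in the sphere example for active learning of halfspaces (Gonen et al., 2013).

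Our upper bound builds on Cohen, Pohoata and Zakharov (2025), who proved incidence lower bounds for points and lines in the plane. The boxes, uniformization and high–low estimate in Lemmas 2–4 adapt their method to hyperplanes. Incidence bounds address only the first inequality in (1).

For the second inequality we use the radial projection theorem of Ren (2023), which extends Orponen, Shmerkin and Wang (2024). Bright, Ortiz and Zakharov (2025) use radial projections to study the hyperplanes spanned by a fractal set. Our Lemma 6 concerns a prescribed fractal family of hyperplanes. It is a measure-theoretic analogue of bounds on the exceptional set in Bertini's irreducibility theorem (Poonen and Slavov, 2022).

## 6 Conclusion

Offline selection is essentially free when rewards have unit scale. At scale $S$ in fixed dimension, it costs a factor $S^{1-o(1)}$ more labels than online selection at constant regret. For even $d$ and $d=3$, we determined its optimal rate. Closing the gap for odd $d\ge5$ would follow from proving Lemma 6 for all $s>d/2$.

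## A Proofs

The results we quote are stated as (B1)–(B5) in Appendix B. A measure is *$s$-Frostman* if it has compact support and gives mass $O(r^s)$ to balls of radius $r$. We write $|\mu|$ for total mass and $e(t)=e^{2\pi it}$.

### A.1 Flags and Boxes

Let $m=d-2$, and write points as $p=(x,z)\in\mathbb R^m\times\mathbb R$. A *flag* $\omega=(x,y,z)$ consists of the point $p$ and the hyperplane $H$ through it on which
$$L_\omega(p')=z'-z-\langle y,x'-x\rangle$$
vanishes. We give $H$ the coordinates $(y,o)$, where $o=z-\langle y,x\rangle$. Note that
$$L_\omega(p')=L_{\omega_0}(p')-L_{\omega_0}(p)-\langle y-y_0,x'-x\rangle. \tag{2}$$

For $r_1,r_2\le1$, the *box* of size $(r_1,r_2)$ centered at $\omega_0$ is
$$R_{\omega_0}(r_1,r_2)=\{\omega:\|x-x_0\|_\infty\le r_1,\ \|y-y_0\|_\infty\le r_2,\ |L_{\omega_0}(p)|\le r_1r_2\}.$$
By (2), any two of its flags satisfy $|L_\omega(p')|\le Cr_1r_2$. Its *rescaling* is the map
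$$\omega\mapsto\Big(\frac{x-x_0}{r_1},\frac{y-y_0}{r_2},\frac{L_{\omega_0}(p)}{r_1r_2}\Big).$$
This sends the box onto $[-1,1]^{2m+1}$, divides $L$ by $r_1r_2$, and maps boxes to boxes.

Partition flags into *cells* of size $(r_1,r_2)$ by three grids. Place $x$ in a cube of side $r_1$, place $y$ in a cube of side $r_2/(2m)$ with corner $y_0$, and place $z-\langle y_0,x\rangle$ in an interval of length $r_1r_2/2$. A cell lies in the box of the same size centered at any of its flags. Within a fixed bounded region:

- **(C1)** There are $O((r_1r_2)^{-m-1})$ cells.
- **(C2)** Flags whose point lies in a given $r$-cube meet $O(1)$ cells of size $(r,1)$. Flags whose hyperplane lies in a given $r$-cube meet $O(1)$ cells of size $(1,r)$.
- **(C3)** A Euclidean cube of side $O(r)$ meets $O(1/r)$ cells of size $(r,r)$.

Fix $s>s_d$, $\gamma\in(0,1/2]$ and $C_0$. For $\delta\ge0$, call a probability measure $\Pi$ on flags in $[-1,1]^{2m+1}$ *$\delta$-spread* if:

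1. Each box of size $(r_1,r_2)$ has mass at most $C_0\max(r_1r_2,\delta)^s$.
2. The point lies within distance $r$ of any given hyperplane with probability at most $C_0r^\gamma$.

Flags may also carry a mark in a fixed unit sphere. Let $\mu$ and $\nu$ be the laws of the point and the hyperplane. By (C2), both give mass $O(\max(\rho,\delta)^s)$ to $\rho$-cubes.

### A.2 The Incidence Measure

**Lemma 2.** *Let $\mu_1,\mu_2$ be finite measures on points and on hyperplanes, supported in a fixed bounded region. Suppose they give mass at most $m_1,m_2$ to cubes of side $\rho\le1$. Put $J(\xi)=\iint e(\xi(z-\langle y,x\rangle-o))\,d\mu_1d\mu_2$. Then*
$$E(\rho):=\int_{1/\rho\le|\xi|\le2/\rho}|J(\xi)|\,d\xi\le C\rho^{-d/2}\sqrt{m_1m_2|\mu_1||\mu_2|}.$$

*Proof.* Take a real even Schwartz function $\varphi$ on $\mathbb R^m$ that is at least $1$ on the region, with $\hat\varphi$ supported in the unit ball. Fourier inversion gives $J(\xi)=\int F_1F_2\,d\zeta$, where
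$$F_1=\int\frac{e(\xi z-\langle\zeta,x\rangle)}{\varphi(x)}\,d\mu_1,\qquad F_2=\int\hat\varphi(\zeta-\xi y)\,e(-\xi o)\,d\mu_2 .$$
Only $\|(\zeta,\xi)\|\le C/\rho$ contributes to $E(\rho)$. Majorizing this ball by a Gaussian bounds the integral of $|F_1|^2$ over it by
$$C\rho^{-m-1}\iint e^{-\pi\|p-p'\|^2/\rho^2}d\mu_1d\mu_1\le C\rho^{-m-1}m_1|\mu_1|.$$

Next take a smooth $\chi\ge0$ that equals $1$ for $1\le|t|\le2$ and is supported in $1/2\le|t|\le3$. Then
$$\iint\chi(\rho\xi)|F_2|^2\,d\zeta\, d\xi=\rho^{-1}\iint k\Big(\frac{y-y'}\rho,\frac{o-o'}\rho\Big)d\mu_2d\mu_2,$$
where $k(a,b)=\int\chi(t)(\hat\varphi*\hat\varphi)(ta)e(-tb)\,dt$. This kernel vanishes for $\|a\|>4$, and is $O((1+b^2)^{-1})$ by integration by parts. The last display is therefore at most $C\rho^{-1}m_2|\mu_2|$. Cauchy–Schwarz concludes, since $m+2=d$. ∎

Write $\psi_r(t)=\psi(t/r)/r$.

**Lemma 3.** *Let $\Pi_k$ be $\delta_k$-spread with $0<\delta_k\to0$, and let $\Pi_k\to\Pi$ weakly. Then $\Pi$ is $0$-spread. There is a finite measure $\iota$ on pairs (marked flag, point), depending only on $\Pi$, such that*
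$$\iint f\,\psi_{\delta_k}(L_\omega(p'))\,d\Pi_k\,d\mu_k(p')\longrightarrow\iota(f)\int\psi \tag{3}$$
*for every polynomial $f$ and Schwartz $\psi$. If $\psi\ge0$, this holds for all continuous $f$.*

*Proof.* Spreadness passes to the limit through slightly larger open boxes and slabs.

The left side of (3) equals $\int\hat\psi(\delta_k\xi)J_k(\xi)\,d\xi$, where $J_k(\xi)=\iint f\,e(\xi L)\,d\Pi_kd\mu_k$. The functions $J_k$ converge boundedly to the corresponding function $J$ for $\Pi$. The polynomial $f$ is a finite linear combination of products of bounded nonnegative functions of each argument. So Lemma 2 bounds the integral of $|J_k|$ over each shell by $C_f\rho^{-d/2}\max(\rho,\delta_k)^s$. Since $\hat\psi$ decays rapidly, the frequencies $|\xi|\ge R$ contribute $O(R^{d/2-s}+\delta_k^{s-d/2})$. Hence the limit is $\int\psi\cdot\int J$.

For $\psi\ge0$, the measures in (3) are positive and have bounded mass. By Stone–Weierstrass they converge weakly, which defines $\iota$. ∎

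The lemma applies in particular to a constant sequence equal to a $0$-spread $\Pi$.

**Lemma 4.** *If $\Pi$ is $0$-spread, then $\iota\ne0$.*

*Proof.* Let $\delta\to0$ be an auxiliary scale.

*Step 1: a uniform subset.* We find, along a subsequence, sets $G$ of mass $\delta^{o(1)}$ and a Lipschitz function $g$ on $[0,1]^2$ with
$$\Pi\big(G\cap R_\omega(\delta^\alpha,\delta^\beta)\big)=\delta^{g(\alpha,\beta)+o(1)}, \tag{4}$$
uniformly in $\omega\in G$ and $(\alpha,\beta)$.

Consider the types $(\alpha,\beta)$ on the grid of mesh $1/\lceil\log\log(1/\delta)\rceil$. For each type, flags whose box has mass below $\delta^{2m+3}$ have total mass $O(\delta)$, by (C1). Dyadic pigeonholing gives a set $G_0$ of mass $\delta^{o(1)}$ on which the box of each type has mass in a fixed interval $[q_{\alpha\beta},2q_{\alpha\beta}]$.

Put $\vartheta=\Pi(G_0)/\log(1/\delta)$. While some remaining flag has a box of some type with remaining mass below $\vartheta q_{\alpha\beta}$, delete that box. Deleted boxes of one type have bounded overlap. Indeed, after rescaling around a common flag, their centers are bounded and lie in distinct unit cells. So each type causes $O(1/q_{\alpha\beta})$ deletions, which remove mass $O(\vartheta)$. At least half of $G_0$ survives, and we call it $G$.

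The exponents $\log q_{\alpha\beta}/\log\delta$ are monotone up to $o(1)$. By rescaling and (C1), they are also $(m+1)$-Lipschitz in each variable up to $o(1)$. Arzelà–Ascoli and the monotonicity of boxes now give (4). Moreover $g(0,0)=0$, and $g(\alpha,\beta)\ge s(\alpha+\beta)$.

*Step 2: a good scale.* Fix $\eta\in(0,1)$ with $d/2+2\eta\le s$. We find a point $P=(\alpha,\beta)\in(0,1/4)^2$ where $g$ is differentiable, $g(P)\le\eta/2$, and
$$B(t):=g(\alpha+t,\beta+t)-g(P)\ge(d+2\eta)t\qquad(0\le t\le1/2). \tag{5}$$

By Rademacher's theorem and Fubini, there are arbitrarily small $\tau>0$ such that $g$ is differentiable at $(\tau+t,t)$ for almost every $t$. On $[0,3/4]$, put $f(t)=g(\tau+t,t)-(d+2\eta)t$. Then $f(0)\le(m+1)\tau$ and $f(t)\ge2\eta t$.

For each level in $((m+1)\tau,(m+2)\tau)$, take the last time at which $f$ equals that level. These times are positive and $O(\tau/\eta)$, and $f$ stays above the level afterwards. They do not form a null set, because the Lipschitz function $f$ maps them onto an interval. One of them gives $P$.

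Define
$$A(t)=g(\alpha+t,\beta)+g(\alpha,\beta+t)-2g(P).$$
Differentiability gives $B(t)-A(t)=o(t)$. Hence
$$M=\max_{0\le t\le1/2}\big(B(t)-A(t)+\eta t\big)>0.$$
Let $t_*$ attain the maximum, and put $r=\delta^{t_*}$.

*Step 3: incidences at scale $r$.* Rescale a box of type $P$ centered in $G$. Let $\lambda$ be the image of $\delta^{-g(P)}\Pi|_G$, restricted to $[-d,d]^{2m+1}$. Then $|\lambda|=\delta^{o(1)}$.

Consider triples with $\omega''$ in $[-1,1]^{2m+1}$, $\omega\in R_{\omega''}(1,r)$ and $\omega'\in R_{\omega''}(r,1)$. By (4), they have $\lambda^{\otimes3}$-mass $\delta^{A(t_*)+o(1)}$. By (2), each has $|L_\omega(p')|\le Cr$. Given $(\omega,\omega')$, the flag $\omega''$ lies in a cube of side $Cr$. By (C3), that cube has mass at most $r^{-1}\delta^{B(t_*)+o(1)}$. With $\phi(t)=e^{-\pi t^2}$, it follows that
$$I(r):=\iint\phi_r(L)\,d\lambda\,d\lambda\ge\delta^{A(t_*)-B(t_*)+o(1)}=\delta^{-M+o(1)}r^\eta .$$

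*Step 4: finer scales.* Apply Lemma 2 to the two marginals of $\lambda$. For $\rho=\delta^t$ with $t\le1/2$, (C2), (4) and (5) give
$$E(\rho)\le\delta^{(A(t)-dt)/2+o(1)}\le\delta^{-M/2+o(1)}\rho^\eta .$$
For $\rho\le\delta^{1/2}$, spreadness gives $E(\rho)\le\rho^{s-d/2}\delta^{-g(P)+o(1)}\le\delta^{o(1)}\rho^\eta$. Summing over dyadic $\rho$,
$$|I(0^+)-I(r)|\le\int\min(1,\pi r^2\xi^2)\,|J(\xi)|\,d\xi\le\delta^{-M/2+o(1)}r^\eta .$$
Thus $I(0^+)>0$ for small $\delta$. Since $\lambda$ is a multiple of a rescaled part of $\Pi$, we get $\iota\ne0$. ∎

### A.3 Slices Span Their Hyperplanes

We first treat Lebesgue-typical flats. The slices $\mu_F$ are defined in (B1).

**Lemma 5.** *Let $j,q\ge1$ be integers. Let $\mu$ be an $s$-Frostman measure on $\mathbb R^{j+q}$, with $s>q$, that vanishes on hyperplanes. For almost every $j$-flat $F$, the slice $\mu_F$ vanishes on all proper subflats of $F$.*

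*Proof.* We use induction on $j$. If the conclusion fails, measurable selection gives proper subflats $U(F)\subset F$ with $\int\mu_F(U(F))\,dF>0$. By (B1), this inequality is equivalent to:

$(*)$ The event $p\in U(p+W)$ has positive measure, where $p\sim\mu$ and $W$ is a uniform $j$-dimensional subspace.

It also implies $\int\mu_F(U(F))^2dF>0$. So the measure
$$\Theta=\mu(dp)\,dW\,\mu_{p+W}(dp')$$
charges the event $\mathcal E=\{p,p'\in U(p+W)\}$.

Let $d_vW$ be the uniform law on $j$-dimensional subspaces containing $v$. We claim that
$$\Theta\le C\,\|p-p'\|^{-q}\,\mu(dp)\,\mu(dp')\,d_{p'-p}W. \tag{6}$$
For continuous $f\ge0$, Fatou's lemma gives
$$\Theta(f)\le\liminf_{r\to0}r^{-q}\iiint f\,\mathbf 1\{\operatorname{dist}(p'-p,W)\le r\}\,dW\,d\mu\,d\mu .$$
For fixed $p\ne p'$, the event in the indicator has probability at most $C(r/\|p-p'\|)^q$. Conditioned on it, $W$ converges in law to $d_{p'-p}W$, by invariance under rotations fixing $p'-p$. Since $s>q$, the function $\|p-p'\|^{-q}$ is integrable. The reverse Fatou lemma proves (6).

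The right side of (6) therefore charges $\mathcal E$. For $j=1$ this is impossible, because $\mathcal E$ forces $p=p'$.

Let $j\ge2$, and decrease $s$ if needed so that $s\le q+1$. Choose disjoint closed balls $B_1,B_2$ such that the right side of (6) charges the part of $\mathcal E$ with $p\in B_1$ and $p'\in B_2$. Apply (B2) with $k=q+1$, some $s'\in(q,s)$, and a small enough exceptional set. By Fubini, there are $p\in B_1$ and $G_p\subset B_2$ such that:

- $\mathcal E$ has positive measure under $\mu|_{G_p}(dp')\,d_{p'-p}W$;
- $\mu|_{G_p}$ gives mass $O(r^{s'})$ to every $r$-tube through $p$.

Project centrally from $p$ onto a hyperplane separating $p$ from $B_2$. The image $\mu'$ of $\mu|_{G_p}$ is an $s'$-Frostman measure on $\mathbb R^{j-1+q}$, and it vanishes on hyperplanes.

Up to a null set, $j$-flats through $p$ correspond to $(j-1)$-flats in the image. Under this correspondence, $d_{p'-p}W$ is equivalent to the uniform law on flats through the image of $p'$. When $p\in U(F)$, the image of $U(F)$ is a proper subflat of the image of $F$. So $(*)$ holds for $\mu'$, contradicting the induction hypothesis. ∎

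The hyperplanes of a spread measure need not be typical. However, a random subflat of about half their dimension is typical, and this is enough.

From now on the mark is a unit vector $(a,w,\tau)\in\mathbb R\times\mathbb R^m\times\mathbb R$. Put $V_0=a+\langle w,x'-x\rangle$.

**Lemma 6.** *If $\Pi$ is $0$-spread, then $\iota\{V_0=0,\ (a,w)\ne0\}=0$.*

*Proof for $d\ge4$.* Put $q=\lceil d/2\rceil$ and $n=d-q$, so that $s>q\ge n\ge2$. Split $x=(x_1,x_2)\in\mathbb R^{n-1}\times\mathbb R^{q-1}$, and split $y$ likewise. Independently of the marked flag, draw a $(q-1)\times n$ matrix $A$ with independent uniform entries in $[-d,d]$. Set
$$F=H\cap\{x_2'=A(1,x_1')\}.$$
This flat has codimension $q$. On it, $z'=\langle g_A(H),(1,x_1')\rangle$, where
$$g_A(H)=(o,y_1)+A^\top y_2\in\mathbb R^n.$$

The pair $(A,g_A(H))$ gives the coordinates of $F$ in a smooth chart of the space of flats. The maps $g_A$ are linear projections whose kernels range over a bounded part of a chart of the Grassmannian. Since $\nu$ is $s$-Frostman and $s>n$, (B1) shows that $F$ has a square-integrable density.

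Let $F^r$ be the $r$-neighborhood of $F$. By (B1), the masses $r^{-q}\mu(F^r)$ are bounded in $L^2(dF)$. By Cauchy–Schwarz, they are uniformly integrable under the law of $F$. So for every continuous $f\ge0$ of the marked flag and $p'$,
$$\mathbb E\,r^{-q}\int_{F^r}f\,d\mu\longrightarrow\mathbb E\int f\,d\mu_F .$$

If $|L_\omega(p')|\le r/2$ and $\|x_2'-A(1,x_1')\|\le r/C$, then $p'\in F^r$. The second condition has probability at least $cr^{q-1}$ over $A$. The left side above is thus at least
$$cr^{-1}\iint f\,\mathbf 1\{|L|\le r/2\}\,d\Pi\,d\mu .$$
By Lemma 3, $\iota(f)\le C\,\mathbb E\int f\,d\mu_F$. This inequality between finite measures extends to Borel sets.

If $(a,w)\ne0$, then for almost every $A$ the function $V_0$ does not vanish identically on $F$. By Lemma 5, its zero set is almost surely $\mu_F$-null.

*Proof for $d=3$.* The event lies in the open set $O_\rho=\{w\ne0,\ |x'-x+a/w|<\rho\}$ for every $\rho>0$. On $O_\rho\cap\{|L|\le\rho\}$, the point $p'$ is within $C\rho$ of a point $p_*$ determined by the marked flag.

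For each square $Z$ of the $\rho$-grid, let $\mu_Z=\mu|_Z$. Let $\nu_Z$ be the hyperplane measure of the marked flags with $p_*$ within $C\rho$ of $Z$. Then $\sum_Z|\nu_Z|\le C$. Use (3) with $\psi\ge0$ supported in $[-1,1]$. Bound the frequencies below $1/\rho$ trivially, and the others by Lemma 2. This gives
$$\iota(O_\rho)\le C\sum_Z\Big(\rho^{-1}|\mu_Z||\nu_Z|+\rho^{s-3/2}\sqrt{|\mu_Z||\nu_Z|}\Big)\le C\rho^{s-3/2},$$
which tends to $0$ with $\rho$. ∎

**Lemma 7.** *There is $c_1=c_1(d,s,\gamma,C_0)\in(0,1]$ as follows. Let $\Pi$ be $\delta$-spread with $0<\delta\le1$, and let each flag carry an affine function $V$ with $V(p)=1$. For an independent point $p'\sim\mu$,*
$$\mathbb P\big(|L_\omega(p')|\le\delta,\ |V(p')|\ge c_1\big)\ge c_1\delta .$$

*Proof.* Otherwise take counterexamples $(\Pi_k,\delta_k)$ with $c_1=1/k$.

Within the cube, the set $\{|V|<1/k\}$ lies in a slab of width $O(1/k)$, so it has probability $O(k^{-\gamma})$. Pairs of points in a common small cube show that $\mathbb P(|L|\le\delta_k)\ge c\delta_k^{d-1}$. These two facts force $\delta_k\to0$.

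Write $V(p')=1+\langle w',x'-x\rangle+\tau'L_\omega(p')/\delta_k$. Mark the flag with the unit vector $(a,w,\tau)$ in the direction of $(1,w',\tau')$. Then $\tilde V=V_0+\tau L/\delta_k$ satisfies $|\tilde V|\le|V|$, and it is bounded on $\{|L|\le\delta_k\}$. Pass to a weakly convergent subsequence.

Take a smooth even $\psi\ge0$ supported in $[-1,1]$, with integral $1$. By the choice of the counterexamples,
$$\iint\tilde V^2\psi_{\delta_k}(L)\,d\Pi_k\,d\mu_k=O(1/k).$$
By (3), applied to $\psi$, $t\psi$ and $t^2\psi$, the left side tends to $\iota(V_0^2)+\iota(\tau^2)\int t^2\psi$. So $V_0=\tau=0$ holds $\iota$-almost everywhere, and then $(a,w)\ne0$. Lemma 6 gives $\iota=0$, contradicting Lemma 4. ∎

### A.4 Proof of Theorem 1

It suffices to obtain (1) with $(d+4)\delta$ in place of $\delta$.

*Reduction.* Call a triple $(b,u,v)$ as in the theorem a *request*. It has $\|b\|\ge1/\Lambda$. Sort such vectors $b$ by the index, sign and dyadic size of their largest coordinate. There are $O(\log2\Lambda)$ classes. After a signed permutation of coordinates, the vectors of a class are
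$$b=\lambda(1,p),\qquad r/2<\lambda\le r\le2,\qquad p\in[-1,1]^{d-1}. \tag{7}$$

A request defines the affine functions $\ell(p')=r\langle u,(1,p')\rangle$ and $V(p')=\lambda\langle v,(1,p')\rangle$. They satisfy $\ell(p)=0$, $V(p)=1$, $\|\nabla\ell\|\le2$ and $\|\nabla V\|\le2\Lambda$. Say that $p'$ *serves* the request if
$$|\ell(p')|\le(d+4)\delta\qquad\text{and}\qquad|V(p')|\ge c_1/2.$$
This gives the required inequalities with $c_0=c_1/4$.

We claim that, for every finitely supported distribution on the requests of a class, some point of the class serves a fraction at least
$$\phi=c\,\delta^s\Lambda^{-2(s+d)\gamma}.$$
Granting this, the minimax theorem gives a distribution on points that serves each request with probability at least $\phi$. The serving sets are Boolean combinations of four halfspaces, so their VC dimension is bounded. By (B3), $O(\phi^{-1}\log(2/\phi))$ points serve all requests. Taking $s$ close to $s_d$ and $\gamma$ small proves the theorem.

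*Smoothing.* Put $\varrho=c_1/(8\Lambda)\le\delta$. Translate each triple $(p,\ell,V)$ by an independent uniform vector in the ball of radius $\varrho$, and let $\Pi$ be the resulting law. This changes each value $\ell(p')$ by at most $4\delta$, and each $V(p')$ by at most $c_1/2$.

*Selection.* For a Borel set $Z$ of triples in the support of $\Pi$, with $\Pi(Z)>0$, let $\operatorname{vol}Z$ be the volume of the convex hull of its points. Let
$$h(Z)=\max\Big(\delta,\ \sup_{Z\times Z}|\ell(p')|\Big).$$
Smoothing ensures $\operatorname{vol}Z\ge c\varrho^{d-1}\Pi(Z)$. Hence
$$\Pi(Z)\,h(Z)^{-s}(\operatorname{vol}Z)^{-\gamma}$$
has a finite supremum. The whole support shows that this supremum is at least $c$.

Choose $Z$ within a factor $2$ of the supremum, and write $h=h(Z)$. Then $\Pi(Z)^{1-\gamma}\ge ch^s\varrho^{(d-1)\gamma}$. Since $h\ge\varrho$,
$$\Pi(Z)\ge c\,h^s\varrho^{2(s+d)\gamma}. \tag{8}$$
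Also, every $Z'\subset Z$ satisfies
$$\frac{\Pi(Z')}{\Pi(Z)}\le2\Big(\frac{h(Z')}{h}\Big)^s\Big(\frac{\operatorname{vol}Z'}{\operatorname{vol}Z}\Big)^\gamma. \tag{9}$$

*Normalization.* By John's theorem, an affine change of coordinates places the hull of $Z$ between the centered balls of radii $1/d$ and $1$. Then $\|\nabla\ell\|\le dh$ on $Z$.

For at least a $1/d$ fraction of $Z$, the same coordinate of $\nabla\ell$ is largest in absolute value. Call it $z$. Each of these triples defines a flag in $[-1,1]^{2m+1}$ with $|\ell|\le dh|L_\omega|$, where we take $y=0$ if $\ell=0$.

Condition on these triples. Those in a box of size $(r_1,r_2)$ form a set with $h(Z')\le\max(\delta,Chr_1r_2)$. Those whose point lies in a slab of width $r'$ form a set of volume $O(r')$. By (9), the conditional law is $(\delta/h)$-spread, with $C_0$ depending only on $d$ and $s$. We define $c_1$ using this $C_0$.

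Lemma 7 and Fubini give a point $p'$ with $|\ell(p')|\le d\delta$ and $|V(p')|\ge c_1$ on a set of $\Pi$-mass at least $c_1\delta\,\Pi(Z)/(dh)$. By (8) and $h\ge\delta$, this mass is at least $\phi$. Undoing the smoothing proves the claim. ∎

### A.5 Proof of Theorem 2

Since $\Lambda\le CS/\epsilon$, Algorithm 1 has the stated budget once $\eta$ is adjusted. By Hoeffding's inequality, $\theta^\star\in\mathcal C$ with probability at least $3/4$. Assume this, and suppose $\mathcal R\ge\epsilon$.

Some $b\in\mathcal B$ then has $\langle\theta^\star,b\rangle\ge\epsilon$ and $\langle\hat\theta,b\rangle\le0$. Take $\bar\theta\in[\hat\theta,\theta^\star]$ orthogonal to $b$, and put
$$u=\bar\theta/S,\qquad v=(\theta^\star-\bar\theta)/\langle\theta^\star,b\rangle .$$
Then $\langle v,b\rangle=1$ and $\|v\|\le2S/\epsilon$. By (B4), $\mathcal C$ contains $\hat\theta-(\theta^\star-\hat\theta)/d$. By convexity it contains both points $\bar\theta\pm(\epsilon/d)v$.

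Theorem 1 supplies $b'\in D$ with
$$|\langle\bar\theta,b'\rangle|\le c_0\max(1,\epsilon)/d,\qquad|\langle v,b'\rangle|\ge c_0 .$$
The range of $\langle\cdot,b'\rangle$ on $\mathcal C$ therefore contains a subinterval of $[-2,2]$ of length $c_0\bar\epsilon/d$. As $\sigma'\ge1/10$ there, $\sigma(\langle\cdot,b'\rangle)$ varies by at least $3\zeta$ on $\mathcal C$. The definition of $\mathcal C$ allows only $2\zeta$, a contradiction. ∎

### A.6 Proof of Theorem 3

First, every $\mathcal B'\subset\mathcal B$ has a subset $D$ of size $O(Q^{d/2-1})$ such that, for all $\|\theta\|\le S$,
$$\min_{b\in\mathcal B'}\langle\theta,b\rangle\le-\epsilon\quad\Longrightarrow\quad\min_{b\in D}\langle\theta,b\rangle\le-\epsilon/4. \tag{10}$$
To build it, use the classes (7). Only those with $r\ge\epsilon/(\sqrt dS)$ matter. In each, apply (B5) with accuracy $\epsilon/(2rS)$. If $\langle\theta,b\rangle\le-\epsilon$, then $\langle\theta,(1,p)\rangle\le-\epsilon/r$. So some retained point has $\langle\theta,(1,p')\rangle\le-\epsilon/(2r)$, which gives (10). The sizes form a geometric sum of order $Q^{d/2-1}$.

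Start with $\mathcal C$ equal to the ball of radius $S+1$. In each batch, let $\hat\theta$ be its centroid, and build $D$ for $\mathcal B'=\{b:\langle\hat\theta,b\rangle\ge0\}$. Label each pair of $D$ $C\log(2S)$ times. Report a pair if its mean label is below $(\sigma(-1/4)+\sigma(-1/8))/2$.

By Hoeffding's inequality, with probability at least $3/4$ the following holds for $O(\log2S)$ batches. Every tested pair with $\langle\theta^\star,b\rangle\le-1/4$ is reported, and none with $\langle\theta^\star,b\rangle\ge-1/8$ is.

If nothing is reported, act greedily for $\hat\theta$. Each $\hat a_n-a$ with $a\in\mathcal A_n$ lies in $\mathcal B'$, so (10) gives $\mathcal R<\epsilon$.

If $b$ is reported, intersect $\mathcal C$ with $\{\langle\cdot,b\rangle\le0\}$. This keeps the ball of radius $1/16$ around $\theta^\star$. By (B4), it removes at least a $1/e$ fraction of the volume. The procedure therefore stops within $O(\log2S)$ batches. ∎

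### A.7 Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* Take a totally real number field of degree $k\ge1/\eta$, such as $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O\subset\mathbb R$ be its ring of integers.

For $R\ge1$, index the pairs by $(x,t)\in\mathcal O^m\times\mathcal O$ such that:

- every conjugate of every coordinate of $x$ is at most $R$ in absolute value;
- $t$ has trace zero, and its conjugates are at most $R^2$ in absolute value.

Counting points in lattices of ranks $km$ and $k-1$ gives at least $cR^{kd-2}$ indices.

For $i=(x,t)$ and $j=(x',t')$, put $\Delta_{ij}=\|x-x'\|^2+t'-t\in\mathcal O$. Its trace is a sum of real squares, and is positive unless $x=x'$. Hence $\Delta_{ij}=0$ only when $i=j$. Its conjugates are at most $(4m+2)R^2$ in absolute value. A nonzero algebraic integer has norm at least $1$ in absolute value, so $|\Delta_{ij}|\ge cR^{2-2k}$ for $i\ne j$.

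The vectors
$$u_i=\Big(\frac{\|x\|^2-t}{R^2},\,-\frac{2x}R,\,1\Big),\qquad b_j=\Big(1,\,\frac{x'}R,\,\frac{\|x'\|^2+t'}{R^2}\Big)$$
have norms in $[1,d+1]$ and inner product $\Delta_{ij}/R^2$. After normalization, the separation is at least $cR^{-2k}$. Setting this equal to $\delta$ gives $N\ge c\delta^{-d/2+1/k}$. If that would require $R<1$, a single pair suffices. ∎

*Proof of Theorem 4.* We may assume $\eta<1$. Put $\Gamma=d\log(2Q)$ and
$$\delta=2(\epsilon+\Gamma)/S\le C\log(2Q)/Q.$$
Apply Lemma 1 with $\eta/2$, and discard pairs if necessary so that $cQ^{d/2-\eta}\le N\le e^\Gamma$. Use the pool $\mathcal A_j=\{0,b_j\}$ and the parameters
$$\theta_i^\pm=\tfrac S2u_i\pm\epsilon b_i,$$
which have norm at most $S$.

On prompt $i$, the two parameters give logits $\pm\epsilon$. Regret below $\epsilon$ therefore identifies the sign. On every other prompt, the two logits have the same sign, have magnitude at least $\Gamma$, and differ by at most $2\epsilon$.

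Let $H^2=1-\sum\sqrt{pq}$ be the squared Hellinger distance. It is at most the total variation distance, and at most half the Kullback–Leibler divergence. For logits $a$ and $a'$, that divergence is at most $\frac12(a-a')^2\max_{[a,a']}\sigma'$. So one label contributes $H^2\le\bar\epsilon^2$ on prompt $i$, and $H^2\le\bar\epsilon^2e^{-\Gamma}\le\bar\epsilon^2/N$ elsewhere.

An offline allocation does not depend on the parameter. Some prompt $i$ receives at most $T/N$ labels in expectation. By subadditivity, the laws of the experiment under $\theta_i^+$ and $\theta_i^-$ satisfy $H^2\le2\bar\epsilon^2T/N$. Their total variation distance is at most $2\bar\epsilon\sqrt{T/N}$.

Success with probability $3/4$ under both parameters requires this distance to be at least $1/2$. Hence $T\ge N/(16\bar\epsilon^2)$. ∎

## B Supplementary Theorems

**(B1) Projections and slices** (Mattila, 1995, Theorem 9.7 and Chapter 10). Let $\mu$ be $s$-Frostman, with $s$ larger than an integer $q$. For almost every subspace $W$ of codimension $q$, the projection of $\mu$ onto $W^\perp$ has a density $h_W$, and $\int\|h_W\|_2^2\,dW<\infty$. For almost every flat $F$ of codimension $q$, the weak limit $\mu_F=\lim_{r\to0}r^{-q}\mu|_{F^r}$ exists. For almost every $W$, the integral $\int_{W^\perp}\mu_{a+W}\,da$ is a fixed positive multiple of $\mu$. The masses $r^{-q}\mu(F^r)$ are constant multiples of local averages of $h_W$, so they are bounded in $L^2(dF)$.

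**(B2) Radial projections** (Ren, 2023, Theorem 1.13, in qualitative form). Let $1\le k\le n-1$ be integers, and let $k-1<s'<s\le k$. Let $\mu_1,\mu_2$ be $s$-Frostman probability measures on $\mathbb R^n$ with disjoint supports, both vanishing on $k$-flats. For every $\varepsilon>0$, there are a constant $C$ and a set $G$ with $(\mu_1\otimes\mu_2)(G)\ge1-\varepsilon$ such that
$$\mu_2\{p'\in\mathcal T:(p,p')\in G\}\le Cr^{s'}$$
for every $p$, every $r>0$ and every $r$-tube $\mathcal T$ through $p$. Ren's statement also discards pairs in heavy neighborhoods of $k$-flats. By compactness, no sufficiently thin neighborhood is heavy here.

**(B3) Nets** (Haussler and Welzl, 1987). Suppose a family of sets has bounded VC dimension, and each set has probability at least $\phi$ under one distribution. Then some $O(\phi^{-1}\log(2/\phi))$ points meet every set.

**(B4) Centroids** (Minkowski–Radon; Grünbaum, 1960). Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with centroid $\hat\theta$ in its affine hull. Then $\hat\theta-(\theta-\hat\theta)/d\in\mathcal C$ for all $\theta\in\mathcal C$. Every closed halfspace containing $\hat\theta$ contains at least a $1/e$ fraction of the volume of $\mathcal C$.

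**(B5) Kernels** (Agarwal, Har-Peled and Varadarajan, 2004). Every finite set in $[-1,1]^{d-1}$ has a subset of size $O(1+\varepsilon^{-(d-2)/2})$ whose convex hull is within Hausdorff distance $\varepsilon$ of the original hull.
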